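# An Exact Criterion for Observational Equivalence of Risk Sensitive and Expected Utility Preferences in One-Sector Stochastic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the optimal policy of a risk sensitive agent in the one-sector growth model is also optimal for an expected utility agent, who has the same technology but may have another utility function and discount factor. The shocks are i.i.d. and non-degenerate, and may be unbounded or discrete. Expected output is finite. The production and utility functions are smooth, strictly concave, zero at the origin, and satisfy Inada-type conditions. We treat regular policies, for which investment and consumption increase continuously and without bound, and the saving rate tends to one at zero income. Optimal policies are regular whenever the elasticities of utility and production stay away from zero near the origin. We prove that a regular policy is optimal for an expected utility agent if and only if $r>\max\{1,q\}$. Here $r$ is the growth rate of the expected compound return on capital, and $q$ is the same rate on paths that never exceed the highest income which the policy sustains with certainty. This agent is unique up to the scale of utility and has discount factor $1/r$. Conversely, each policy that meets the criterion is optimal for infinitely many risk sensitive agents. With power utility and Cobb–Douglas production the criterion holds at every degree of risk sensitivity. Two examples show that each of its inequalities can fail for a risk sensitive agent.

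## 1 Introduction

This paper asks whether risk sensitivity can be detected from consumption and investment in the one-sector stochastic growth model. Brock and Mirman (1972) analysed the model for an agent who maximises expected discounted utility. Bäuerle and Jaśkiewicz (2018) replaced this criterion by the recursion of Hansen and Sargent (1995),
$$V_t=u(c_t)-\frac\beta\gamma\ln E_t\,e^{-\gamma V_{t+1}},\tag{1}$$
in which $\gamma>0$ measures aversion to risk in future utility. They solved the Bellman equation with unbounded utility and shocks, and derived an Euler equation that contains the value function. It is natural to ask whether this new equation describes new behaviour.

One group of earlier works suggests that it does not. In a linear quadratic Gaussian permanent income model, Hansen, Sargent and Tallarini (1999) showed that greater risk sensitivity is exactly offset by a lower discount factor. Kocherlakota (1990) obtained a related result for homothetic preferences and i.i.d. growth. Tallarini (2000) found numerically that risk sensitivity hardly affects quantities in a growth model, and Chen and Palomino (2026) give an irrelevance theorem for linearised dynamics. On the other hand, Ma, Stachurski and Wu (2026, Section 2.3) show that a change of the discount factor alone need not reproduce a nonlinear risk sensitive saving rule, even with two periods. Their example leaves open whether an expected utility agent with another utility function can do so.

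A second group studies the inverse optimal problem. Kurz (1969) and Chang (1988) work in continuous time. Boldrin and Montrucchio (1986) and Mitra and Sorger (1999) treat deterministic models whose reduced-form return function may be chosen freely. Reading an Euler equation as an eigenvalue problem for a positive operator is also a known idea, see Hansen and Scheinkman (2009), Christensen (2015) and Escanciano et al. (2021). The last two papers identify the positive eigenfunction under compactness and positivity conditions on the operator. Our question requires more. We must decide whether there exists an eigenfunction that is continuous, decreasing and integrable at zero, for an operator that need be neither compact nor irreducible.

We obtain three results, under the assumptions of Section 2. They concern regular policies, a class that contains the risk sensitive optimal policies under a mild elasticity condition.

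Theorem 1 solves the inverse optimal problem for this class. A regular policy is optimal for some expected utility agent exactly when $r>\max\{1,q\}$, where $r$ and $q$ depend only on the policy and the technology. The agent is essentially unique and is given by an explicit formula. The equivalence is exact and holds at every income.

Theorem 2 is a converse. Every such policy is optimal for infinitely many risk sensitive agents. If income can fall from every level, then each discount factor in $(1/r,1)$ is compatible with the policy.

Theorem 3 settles the leading example of Bäuerle and Jaśkiewicz (2018), with power utility and Cobb–Douglas production. There the risk sensitive agent always behaves exactly like a *less* patient expected utility agent. The shift is opposite to the one in Hansen, Sargent and Tallarini (1999).

Three known tools enter the proofs: a resolvent construction in the tradition of Krein and Rutman (1948), the argument by which Brock and Mirman (1972) exclude disjoint invariant intervals, and the association inequality that Bäuerle and Jaśkiewicz (2018) brought to this model. In place of compactness we use one weight function that works for all agents, together with counting arguments for increasing maps.

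Section 2 sets out the model and the problem. Sections 3, 4 and 5 contain the three theorems. Section 6 gives two risk sensitive agents whom no expected utility agent can imitate. Quoted results are stated in the Appendix.

## 2 The Model

We write $\mathbb R_+=[0,\infty)$ and $\mathbb R_{++}=(0,\infty)$. The words increasing and decreasing are meant strictly. In period $t$ the agent invests $y_t\in[0,x_t]$ out of the income $x_t$ and consumes the rest. The next income is $x_{t+1}=f(y_t,\xi_t)$. The shocks are i.i.d. with distribution $\nu$ on a Borel set $Z\subset\mathbb R_+$, and $\xi$ denotes a generic shock. We put $f'=\partial f/\partial y$ and $\bar f(y)=Ef(y,\xi)$. The following assumptions are in force throughout.

- **(F1)** For every $z$, the function $f(\cdot,z)$ is continuous, increasing and strictly concave on $\mathbb R_+$, continuously differentiable on $\mathbb R_{++}$, and $f(0,z)=0$. Each $f(y,\cdot)$ is Borel measurable.
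- **(F2)** For every $z$, $f'(0+,z)=\infty$ and $f'(\infty,z)<1$. Moreover, $\bar f(1)<\infty$.
- **(F3)** For every $y>0$, the random variable $f(y,\xi)$ is not a.s. constant.

By dominated convergence, $\bar f$ is finite and continuous, $\bar f(0)=0$, and $\lim_{y\to\infty}\bar f(y)/y<1$.

An *agent* is a triple $(u,\beta,\gamma)$ with $\beta\in(0,1)$, $\gamma\ge0$, and $u$ as follows.

- **(U)** The function $u:\mathbb R_+\to\mathbb R_+$ is continuous, increasing, strictly concave and continuously differentiable on $\mathbb R_{++}$, with $u(0)=0$, $u'(0+)=\infty$ and $u'(\infty)=0$.

For $\gamma>0$ let $\rho(X)=-\gamma^{-1}\ln Ee^{-\gamma X}$. For $\gamma=0$ let $\rho(X)=EX$; we then speak of an *expected utility agent*. In both cases $\rho$ is strictly monotone and concave, commutes with the addition of constants, and satisfies $\rho(X)\le EX$. Lifetime utility is the limit of the finite-horizon utilities defined by (1), with $\rho$ as the certainty equivalent and zero terminal value.

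Let $\mathcal B$ be the set of continuous, concave, non-decreasing and non-negative functions on $\mathbb R_+$. For $v\in\mathcal B$ put
$$\widehat v(y)=\rho\big(v(f(y,\xi))\big),\qquad Lv(x)=\max_{y\in[0,x]}\big(u(x-y)+\beta\widehat v(y)\big).\tag{2}$$
By Proposition 1 in the Appendix, the value function $V$ is the unique fixed point of $L$ in $\mathcal B$. The optimal investment $i^*$ and consumption $c^*(x)=x-i^*(x)$ satisfy
$$V'(x)=u'(c^*(x))=\beta\widehat V'(i^*(x)),\qquad x>0.\tag{3}$$
The agent *rationalises* a stationary policy $i$ if $i^*=i$. Two agents who rationalise the same policy generate the same paths of income and consumption from every initial income.

A policy $i$ is *regular* if the following holds.

- **(R1)** The functions $i$ and $c(x):=x-i(x)$ are increasing continuous bijections of $\mathbb R_+$.
- **(R2)** $i(x)/x\to1$ as $x\to0^+$.

We shall see that optimal policies are regular under the following condition.

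- **(E)** $\liminf_{t\to0^+}tu'(t)/u(t)>0$, and $\liminf_{y\to0^+}yf'(y,z)/f(y,z)>0$ for every $z$.

For a regular policy define $T_zx=f(i(x),z)$, $R_z(x)=f'(i(x),z)$ and
$$Kg(x)=\int_ZR_z(x)\,g(T_zx)\,\nu(dz),\qquad x>0.\tag{4}$$
Thus $K^n1(x)=E\prod_{t=1}^nf'(y_t,\xi_t)$ is the expected $n$-period return on a marginal unit of capital when $x_1=x$.

We call $x>0$ a *floor* if $T_\xi x\ge x$ a.s., and a *ceiling* if $T_\xi x\le x$ a.s. The set of floors is closed in $\mathbb R_{++}$. It is bounded, since a floor satisfies $x\le\bar f(x)$. Let $a$ be the largest floor, with $a=0$ if there is none. Almost surely the process never leaves $(a,\infty)$. For $g\ge0$ set
$$\Lambda(g)=\sup_{x>0}\limsup_{n\to\infty}\big(K^ng(x)\big)^{1/n},\qquad r=\Lambda(1),\qquad q=\Lambda(1_{(0,a]}).\tag{5}$$
Clearly $q\le r$, and $q=0$ when there is no floor.

*The problem statement.* Given the technology $(f,\nu)$ and a regular policy, in particular the optimal policy of a risk sensitive agent, decide whether an expected utility agent rationalises it.

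**Remark 1.** No regular policy has a floor if the following holds.

- **(F4)** $\nu\{z:f(y,z)\le y\}>0$ for every $y>0$.

An example is $f(y,z)=zy^\theta+(1-\delta)y$ with $\theta\in(0,1)$, $\delta\in(0,1]$ and lognormal shocks. We assume (F4) only where we say so.

## 3 The Equivalent Expected Utility Agent

For $\lambda>r$ put $G_\lambda=\sum_{n\ge0}\lambda^{-n}K^n1$.

**Theorem 1.** *Assume (F1)–(F3).*

*(a) A regular policy $i$ is rationalised by an expected utility agent if and only if*
$$r>\max\{1,q\}.\tag{6}$$

*(b) In that case the discount factor is $1/r$. The utility function $\tilde u$ is unique up to a positive factor, and*
$$\frac{\tilde u'(c(x))}{\tilde u'(c(1))}=\lim_{\lambda\downarrow r}\frac{G_\lambda(x)}{G_\lambda(1)},\qquad x>0.\tag{7}$$

*(c) Under (E), the optimal policy of an agent $(u,\beta,\gamma)$ is regular, so that (a) and (b) apply to it.*

Under (F4), the criterion reduces to $r>1$.

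In the lemmas we fix a regular policy $i$. Each $T_z$ is continuous and increasing, and each $R_z$ is continuous and decreasing. By (F2) and (R2), for every $z$,
$$T_zx>x\ \text{ for all small }x>0,\qquad T_zx<x\ \text{ for all large }x.\tag{8}$$

Let $W(x)=1+1/x$ and $\|g\|=\sup|g|/W$. Denote by $\mathcal M$ the set of non-increasing functions $g:\mathbb R_{++}\to\mathbb R_+$ with $\|g\|<\infty$. Let $\mathcal C$ be the set of non-increasing $m:\mathbb R_{++}\to\mathbb R_+$ for which $v_m(x):=\int_0^xm(t)\,dt$ is finite. Since $xm(x)\le v_m(x)\le v_m(1)(1+x)$, we have $\mathcal C\subset\mathcal M$.

The first four lemmas hold for any $\gamma\ge0$. For $m\in\mathcal C$ put
$$D_m(y,z)=\frac{e^{-\gamma v_m(f(y,z))}}{Ee^{-\gamma v_m(f(y,\xi))}},\qquad K_mg(x)=\int_ZD_m(i(x),z)R_z(x)g(T_zx)\,\nu(dz).$$
If $\gamma=0$ or $m=0$, then $K_m=K$.

**Lemma 1.** *Let $m\in\mathcal C$ and $v=v_m$. Then $\widehat v\in\mathcal B$, $\widehat v(0)=0$, $\widehat v'_+(\infty)\le m(\infty)$, and*
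$$\widehat v'_\pm(y)=\int_ZD_m(y,z)f'(y,z)\,m(f(y,z)\pm)\,\nu(dz),\qquad y>0.\tag{9}$$
*In particular, $\widehat v'_+\circ i\le K_mm\le\widehat v'_-\circ i$, and $K_mm$ is non-increasing. If $m>0$, then $\widehat v$ is strictly concave and $\widehat v'_+(0+)=\infty$.*

*Proof.* Each $v(f(\cdot,z))$ is concave, and strictly so if $m>0$. The properties of $\rho$ carry this over to $\widehat v$. Continuity follows from dominated convergence.

On $[y/2,\infty)$ the difference quotients of $v(f(\cdot,z))$ are at most $2v(f(y/2,z))/y$, which is integrable. We may therefore differentiate under the integral, and (9) follows.

By Jensen's inequality, $\widehat v(y)\le v(\bar f(y))\le v(y)$ for large $y$. This gives the bound at infinity. For $y<1$ the integrand in (9) is at least $e^{-\gamma v(f(1,z))}f'(y,z)m(f(1,z))$, so (F2) gives the last claim. $\square$

Consequently, if an agent rationalises $i$, then $V'\in\mathcal C$ is positive and (3) reads $V'=\beta K_{V'}V'$.

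**Lemma 2.** *For every $\kappa>1$ there exist $\varepsilon\in(0,1)$ and $C<\infty$ such that, with $J=[\varepsilon,1/\varepsilon]$, the following holds for all $m\in\mathcal C$.*

*(a) $K_mW\le\kappa W+C1_J$.*

*(b) $\int_0^\varepsilon K_mm(x)\,dx\le\kappa\,\widehat v_m(i(\varepsilon))$.*

*(c) Let $\lambda>\kappa$ and let $g$ be a Borel function with $\|g\|<\infty$ and $\lambda g\le K_mg$. If $g\le0$ on $J$, then $g\le0$ everywhere.*

*Proof.* Concavity gives $R_z(x)\le T_zx/i(x)$. The density $D_m(i(x),z)$ is a non-increasing function of $T_zx$. Hence Proposition 2 yields
$$K_mW(x)\le\frac{E\big[D_m(i(x),\xi)(T_\xi x+1)\big]}{i(x)}\le\frac{\bar f(i(x))+1}{i(x)}.$$
The ratio of the last expression to $W(x)$ is continuous. It tends to $1$ at zero by (R2), and to a limit less than $1$ at infinity. Thus (a) holds for all small $\varepsilon$.

Take $\varepsilon$ so small that also $i(x)\ge x/\kappa$ on $(0,\varepsilon]$. There Lemma 1 gives $K_mm(x)\le(\widehat v_m)'_-(x/\kappa)$. The integral in (b) is therefore at most $\kappa\widehat v_m(\varepsilon/\kappa)\le\kappa\widehat v_m(i(\varepsilon))$.

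For (c), suppose that $\tau=\sup g/W>0$. Outside $J$ we have $\lambda g\le\tau K_mW\le\tau\kappa W$, and on $J$ we have $g\le0$. Hence $\tau\le\tau\kappa/\lambda$, which is impossible. $\square$

It follows that $K$ maps $\mathcal M$ into itself and that $r<\infty$. Using (a) on $(0,\varepsilon)$ and monotonicity on $[\varepsilon,\infty)$, we also obtain
$$\|Kg\|\le\max\{\kappa\|g\|,\ Kg(\varepsilon)\},\qquad g\in\mathcal M.\tag{10}$$

**Lemma 3.** *Let $m\in\mathcal C$ and $\lambda>1$. If $h\in\mathcal M$ is positive and $K_mh=\lambda h$, then $h$ is continuous.*

*Proof.* Let $h_\pm(x)=h(x\pm)$ and $j=h_--h_+$. For $x'$ near $x$, the density $D_m(i(x'),z)$ is bounded and $R_z(x')h(T_zx')\le R_z(x/2)h(T_z(x/2))$. Since $T_z$ is increasing and continuous, dominated convergence gives $K_mh_\pm=\lambda h_\pm$.

The function $\ln h$ is monotone and finite. Hence, for each $\tau>0$, a compact subset of $\mathbb R_{++}$ contains only finitely many points with $j/h_-\ge\tau$. Apply Lemma 2 with $\kappa\in(1,\lambda)$ and put $\tau=\max_Jj/h_-$. By Lemma 2(c), $g:=\tau h_--j\ge0$ everywhere. It suffices to prove that $\tau=0$.

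Suppose that $\tau>0$. Then $A=\{g=0\}$ is non-empty and locally finite. For $x\in A$ we have $K_mg(x)=0$, so $T_\xi x\in A$ a.s. As $A$ is countable, $T_zA\subset A$ for almost every $z$.

Fix such a $z$ and $x\in A$. By (8), $x$ lies in a compact interval $I\subset\mathbb R_{++}$ with $T_zI\subset I$. An increasing map of the finite set $A\cap I$ into itself is the identity. Thus $T_\xi x=x$ a.s., contrary to (F3). $\square$

**Lemma 4.** *Let $\beta\in(0,1)$. If $m\in\mathcal C$ is positive and $m=\beta K_mm$, then an agent $(u,\beta,\gamma)$ with value function $v_m$ rationalises $i$.*

*Proof.* Put $v=v_m$. By Lemma 3, $m$ is continuous. By Lemma 1, $m=\beta\widehat v'\circ i$ is decreasing, $m(0+)=\infty$, and $m(\infty)\le\beta m(\infty)$. Hence $m(\infty)=0$. Define
$$u(t)=\int_0^tm(c^{-1}(s))\,ds.$$
The integral is finite because $c^{-1}(s)\ge s$, and $u$ satisfies (U).

We have $u'(c(x))=\beta\widehat v'(i(x))$, so $i(x)$ is the unique maximiser in (2). The concave function $Lv$ lies above $x'\mapsto u(x'-i(x))+\beta\widehat v(i(x))$ near $x$, and touches it at $x$. Therefore $(Lv)'(x)=m(x)$. Since $Lv$ is continuous and $Lv(0)=0$, we get $Lv=v$. Proposition 1 now gives $V=v$ and $i^*=i$. $\square$

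We turn to the linear operator $K$. Put $W_a=W1_{(0,a]}$. Since $(a,\infty)$ is invariant, $KW_a$ vanishes there. Hence Lemma 2(a) gives
$$KW_a\le\kappa W_a+C1_{J\cap(0,a]}.\tag{11}$$

**Lemma 5.** *(a) $\Lambda(W)\le\max\{1,r\}$ and $\Lambda(W_a)\le\max\{1,q\}$.*

*(b) If $h\in\mathcal M$ is positive and $Kh\le\lambda h$ with $\lambda>1$, then $r\le\lambda$.*

*(c) Suppose that $h\in\mathcal M$ vanishes somewhere but not everywhere, and that $Kh=0$ wherever $h=0$. Then $a>0$, $h=0$ on $(a,\infty)$, and $\Lambda(h)\le\max\{1,q\}$.*

*Proof.* Let $g\in\mathcal M$ be positive and $\kappa>1$. By Lemma 2(a), $KW\le\kappa W+C'g$ for some $C'$. Iteration gives
$$K^nW\le\kappa^nW+C'\sum_{k<n}\kappa^{n-1-k}K^kg.$$
Letting $\kappa\downarrow1$, we obtain $r\le\Lambda(W)\le\max\{1,\Lambda(g)\}$. The choices $g=1$ and $g=h$ prove the first part of (a) and part (b). The second part of (a) follows from (11) in the same way.

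For (c), let $b=\sup\{x:h(x)>0\}\in\mathbb R_{++}$. If $x>b$, then $Kh(x)=0$, so $T_\xi x\ge b$ a.s. Letting $x\downarrow b$ shows that $b$ is a floor. Hence $b\le a$ and $h\le\|h\|W_a$, and (a) applies. $\square$

**Lemma 6.** *Let $m\in\mathcal M$ be positive with $Km=\lambda m$, where $\lambda>1$.*

*(a) No ceiling lies strictly below a floor.*

*(b) Every $h\in\mathcal M$ with $Kh=\lambda h$ is a multiple of $m$.*

*Proof.* Part (a) is the argument of Brock and Mirman (1972). Since $m$ is non-increasing, $K1(x)\le\lambda$ at a ceiling $x$, and $\lambda\le K1(x')$ at a floor $x'$. As $K1$ is decreasing, $x\ge x'$.

For (b), replace $h$ by $h+m$, so that $h$ is positive. Both functions are continuous by Lemma 3. Take $\kappa\in(1,\lambda)$, and let $\tau_1$ and $\tau_0$ be the maximum and minimum of $h/m$ on $J$. By Lemma 2(c), $\tau_0m\le h\le\tau_1m$ everywhere.

Suppose that $\tau_0<\tau_1$. The sets $A=\{h=\tau_1m\}$ and $B=\{h=\tau_0m\}$ are non-empty, disjoint and closed in $\mathbb R_{++}$. For $x\in A$ we have $K(\tau_1m-h)(x)=0$, so $T_\xi x\in A$ a.s. The same holds for $B$. Using countable dense subsets and the continuity of $T_z$, we find that $T_zA\subset A$ and $T_zB\subset B$ for almost every $z$.

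Choose $x<x'$, one in each set, with no point of $A\cup B$ between them. By symmetry we may assume that $x\in A$ and $x'\in B$. Fix $z$ as above, and use (8) to choose $l>x'$ with $T_zl\le l$. Consider increasing sequences in $[x,l]$ that begin with $x,x'$ and lie alternately in $A$ and $B$. Their lengths are bounded, because $A\cap[x,l]$ and $B\cap[x,l]$ are disjoint compact sets. Let $x,x',x_3,\dots,x_k$ be a longest one.

If $T_zx>x$, then $T_zx>x'$, since $T_zx\in A$. In that case
$$x,\ x',\ T_zx,\ T_zx',\ T_zx_3,\ \dots,\ T_zx_k$$
is a longer sequence of the same kind. Hence $T_zx\le x$. The mirror argument, with a point $l\in(0,x)$ such that $T_zl\ge l$, gives $T_zx'\ge x'$. Thus $x$ is a ceiling and $x'$ is a floor, contrary to (a). $\square$

**Lemma 7.** *Let $1<\kappa<r$ and take $\varepsilon$ from Lemma 2. Every sequence $\lambda_k\downarrow r$ has a subsequence along which $G_{\lambda_k}/G_{\lambda_k}(\varepsilon)$ converges pointwise to some $m\in\mathcal C$ with $m(\varepsilon)=1$ and $Km=rm$.*

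*Proof.* The partial sums of $G_\lambda$ satisfy $S_{n+1}=1+KS_n/\lambda$. As in (10),
$$\|S_{n+1}\|\le\max\{1+\kappa\|S_n\|/r,\ G_\lambda(\varepsilon)\}.$$
By induction,
$$\|G_\lambda\|\le\max\{r/(r-\kappa),\ G_\lambda(\varepsilon)\}.\tag{12}$$

We claim that $G_\lambda(\varepsilon)\uparrow\infty$ as $\lambda\downarrow r$. Otherwise the norms $\|G_\lambda\|$ are bounded. The function $H_\lambda=\sum_n\lambda^{-n}K^nW$ is finite by Lemma 5(a), and Lemma 2(a) gives
$$H_\lambda\le W+(\kappa/r)H_\lambda+CG_\lambda.$$
Hence $W\le H_\lambda\le C_1W$, with $C_1$ independent of $\lambda$. Then
$$KH_\lambda=\lambda(H_\lambda-W)\le\lambda(1-1/C_1)H_\lambda.$$
This implies $r\le\lambda(1-1/C_1)$ for all $\lambda>r$, which is false. The claim follows.

By (12) and Helly's theorem, a subsequence of the normalised functions converges pointwise to some $m\in\mathcal M$ with $m\le W$ and $m(\varepsilon)=1$. Divide the identity $G_\lambda=1+KG_\lambda/\lambda$ by $G_\lambda(\varepsilon)$. Dominated convergence then gives $Km=rm$.

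It remains to prove integrability at zero. Put $Pg=r^{-1}1_{(0,\varepsilon)}Kg$. Then $m\le1+Pm$ and $P^nm\le(\kappa/r)^nW$. Therefore $m\le\sum_{n\ge0}P^n1$. By Lemma 2(b) with $\gamma=0$, the operator $P$ maps $\mathcal C$ into itself, $\int_0^\infty P1<\infty$, and $\int_0^\infty Pg\le(\kappa/r)\int_0^\infty g$ for $g\in\mathcal C$. Summing over $n$ gives $\int_0^\varepsilon m<\infty$. $\square$

*Proof of Theorem 1.* Assume (6) and take $m$ from Lemma 7. Since $\Lambda(m)=r$, Lemma 5(c) shows that $m$ is positive. By Lemma 4 with $\gamma=0$, an expected utility agent with discount factor $1/r$ rationalises $i$.

Conversely, let $(\tilde u,\tilde\beta,0)$ rationalise $i$. Let $m$ be the derivative of this agent's value function and put $\lambda=1/\tilde\beta$. Then $m\in\mathcal C$ is positive and $Km=\lambda m$. Lemma 5 gives
$$r\le\lambda=\Lambda(m)\le\max\{1,r\}.$$
Hence $r=\lambda>1$.

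We next show that $q<r$, and we may assume that $a>0$. Let $m_a=m1_{(0,a]}$. Since $Km_a\le rm_a$, the sequence $r^{-n}K^nm_a$ is non-increasing. Its limit $h\in\mathcal M$ satisfies $Kh=rh$ and vanishes on $(a,\infty)$. By Lemma 6(b), $h=0$.

Take $\kappa\in(1,r)$ and put $g_n=r^{-n}K^nW_a$. By (11), for some constant $C'$,
$$g_{n+1}\le(\kappa/r)g_n+C'r^{-n}K^nm_a.$$
Hence $g_n(\varepsilon)\to0$. By (10), $\|g_{n+1}\|\le\max\{(\kappa/r)\|g_n\|,g_{n+1}(\varepsilon)\}$, so $\|g_n\|\to0$. As $g_n$ vanishes on $(a,\infty)$, there is an $n\ge1$ with $K^nW_a\le\frac12r^nW_a$. Therefore $q\le\Lambda(W_a)\le2^{-1/n}r<r$. This proves (a).

We have already shown that $\tilde\beta=1/r$. By Lemma 6(b), $\tilde u'\circ c$ is unique up to a factor, and every limit in Lemma 7 is a positive multiple of it. Since $c$ is onto and $\tilde u(0)=0$, part (b) follows.

For (c), recall from Proposition 1 that $i^*$ and $c^*$ are continuous and increasing. The statements of Lemma 1 about $\widehat v$ do not involve a policy, so they apply to $\widehat V$. If $i^*$ were bounded, then $c^*$ would be unbounded, while (3) would keep $u'(c^*(x))$ away from zero. This contradicts $u'(\infty)=0$. Hence $i^*$ is unbounded, and $V'(\infty)=\beta\widehat V'(\infty)\le\beta V'(\infty)$. Thus $V'(\infty)=0$ and $c^*$ is unbounded too. This is (R1).

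For (R2), we use $u'(c^*(x))\le u(x)/c^*(x)$, $\widehat V'(i^*(x))\ge\widehat V'(x)$ and $V'\ge u'$. Together with (3) and (9) they give
$$\frac{x}{c^*(x)}\ge\beta\int_Ze^{-\gamma V(f)}\cdot\frac{xf'}{f}\cdot\frac{fu'(f)}{u(f)}\cdot\frac{u(f)}{u(x)}\,\nu(dz),$$
where $f$ and $f'$ are evaluated at $(x,z)$. Fix $z$ and let $x\to0^+$. The first factor tends to one, and the next two stay away from zero by (E). If $\sigma>0$ is a lower bound for the elasticity of $u$ near zero, then eventually $u(f)/u(x)\ge(f/x)^\sigma$, which tends to infinity. By Fatou's lemma, $x/c^*(x)\to\infty$. $\square$

## 4 The Equivalent Risk Sensitive Agents

We now start from a policy that satisfies (6) and look for risk sensitive agents who choose it.

**Theorem 2.** *Assume (F1)–(F3). Let $i$ be a regular policy satisfying (6), and fix $\gamma>0$.*

*(a) Infinitely many agents with the coefficient $\gamma$ rationalise $i$.*

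*(b) If $i$ has no floor, in particular under (F4), then for every $\beta\in(1/r,1)$ some agent $(u,\beta,\gamma)$ rationalises $i$.*

By Lemma 4 we need a positive solution of the nonlinear equation $m=\beta K_mm$. In this section we identify members of $\mathcal C$ that agree almost everywhere and use right-continuous versions. By (9), $K_mm=(\widehat v_m)'_+\circ i$ is then right-continuous as well.

**Lemma 8.** *For $\varepsilon,B>0$, the set $S=\{m\in\mathcal C:v_m(\varepsilon)\le B\}$ is convex and compact in $L^1_{\rm loc}(\mathbb R_{++})$. The map $m\mapsto K_mm$ is continuous from $S$ to $L^1_{\rm loc}(\mathbb R_{++})$.*

*Proof.* Members of $S$ satisfy $m(x)\le B/\min\{x,\varepsilon\}$. Compactness follows from Helly's theorem and Fatou's lemma.

Let $m_k\to m$ in $S$. The functions $v_{m_k}-v_{m_k}(\varepsilon)$ are bounded below by $-B$ and converge to $v_m-v_m(\varepsilon)$ on $\mathbb R_{++}$. Applying bounded convergence to their exponentials, we get
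$$\widehat v_{m_k}-v_{m_k}(\varepsilon)\to\widehat v_m-v_m(\varepsilon)\quad\text{on }\mathbb R_{++}.$$
These functions are concave, so their right derivatives converge outside a countable set. Hence $K_{m_k}m_k\to K_mm$ outside a countable set. By monotonicity the sequence is locally uniformly bounded, so it converges in $L^1_{\rm loc}$. $\square$

*Proof of Theorem 2.* Fix $\beta$ with $\max\{1,q\}<1/\beta<r$. In case (b) this allows every $\beta\in(1/r,1)$. Take $\kappa\in(1,1/\beta)$ and the corresponding $\varepsilon$ from Lemma 2. Put
$$|m|=v_m(\varepsilon)-v_m(\varepsilon/2),\qquad\beta_M(m)=\beta\,(1-|m|/M)^+.$$
In case (a) we take $M\in(0,\infty)$. In case (b) we take $M=\infty$, so that $\beta_M\equiv\beta$.

*Step 1: a fixed point.* By concavity of $v_m$ and the bound $\rho(X)\le EX$,
$$\widehat v_m(i(\varepsilon))\le v_m(\varepsilon)+m(\varepsilon)\bar f(\varepsilon),\qquad\text{where }m(\varepsilon)\le2|m|/\varepsilon.\tag{13}$$
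In case (b) the number $p=\nu\{z:T_z\varepsilon\le\varepsilon\}$ is positive. Keeping only this event in the definition of $\rho$ gives
$$\widehat v_m(i(\varepsilon))\le v_m(\varepsilon)+\gamma^{-1}\ln(1/p).$$
In both cases Lemma 2(b) yields
$$\beta_M(m)\int_0^\varepsilon K_mm\,dx\le\beta\kappa\,v_m(\varepsilon)+C_M,\tag{14}$$
where $C_M=2M\bar f(\varepsilon)/\varepsilon$ for finite $M$, and $C_\infty=\gamma^{-1}\ln(1/p)$.

Let $S$ be the set of Lemma 8 with $B=(C_M+\varepsilon)/(1-\beta\kappa)$. By (14) and Lemmas 1 and 8, the map $m\mapsto\beta_M(m)K_mm+1/k$ sends $S$ continuously into itself for every integer $k\ge1$. The Schauder–Tychonoff theorem gives a fixed point $m_k$. Along a subsequence, $m_k\to m$ in $S$, and
$$m=\beta_M(m)K_mm.\tag{15}$$

*Step 2: the limit is not zero.* Suppose that $m=0$. Then $m_k\to0$ pointwise and $\beta_M(m_k)\to\beta$. Integrate the equation for $m_k$ over $(0,\varepsilon)$. Lemma 2(b), (13) and the bound $1/k\le m_k(\varepsilon)$ give
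$$(1-\beta\kappa)\,v_{m_k}(\varepsilon)\le m_k(\varepsilon)\big(\bar f(\varepsilon)+\varepsilon\big).$$
Consequently $v_{m_k}\to0$ pointwise, and the functions $h_k=m_k/m_k(\varepsilon)$ have bounded norms.

Pass to a subsequence with $h_k\to h\in\mathcal M$ pointwise and $1/(km_k(\varepsilon))\to\delta\in[0,1]$. For each $y$, the densities $D_{m_k}(y,\cdot)$ tend to $1$ boundedly. By dominated convergence,
$$h=\beta Kh+\delta,\qquad h(\varepsilon)=1.$$
If $h$ is positive, Lemma 5(b) gives $r\le1/\beta$. Otherwise $\delta=0$, and Lemma 5(c) gives $1/\beta=\Lambda(h)\le\max\{1,q\}$. Both conclusions contradict the choice of $\beta$. Hence $m\ne0$, and $\beta_M(m)>0$ by (15).

*Step 3: positivity.* By (15), $Km=0$ wherever $m=0$. In case (b), Lemma 5(c) shows that $m$ is positive, and Lemma 4 completes the proof.

In case (a), (14) and (15) give $v_m(\varepsilon)\le C_M/(1-\beta\kappa)$. Suppose that $m$ vanishes somewhere. By Lemma 5(c), $m=0$ on $(a,\infty)$ and $\Lambda(m)\le\max\{1,q\}$. Then
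$$v_m\le v_m(a)\le(1+a/\varepsilon)\,v_m(\varepsilon)\le C'M,$$
with $C'$ independent of $M$. Thus $D_m\le e^{\gamma C'M}$ and $m\le\beta e^{\gamma C'M}Km$. It follows that $\Lambda(m)\ge e^{-\gamma C'M}/\beta$, which exceeds $\max\{1,q\}$ for small $M$.

Therefore $m$ is positive for all small $M$. Lemma 4 gives an agent $(u,\beta_M(m),\gamma)$ who rationalises $i$ and whose value function satisfies $0<V(\varepsilon)\le C_M/(1-\beta\kappa)$. Since $C_M\to0$ as $M\to0$, infinitely many of these agents are distinct. $\square$

## 5 The Cobb–Douglas Technology

In this section $f(y,z)=zy^\theta$ with $\theta\in(0,1)$, and $\nu$ is any non-degenerate distribution on $\mathbb R_{++}$ with a finite mean. Then (F1)–(F3) hold, and (F4) means that $\nu((0,z])>0$ for every $z>0$.

**Theorem 3.** *For this technology, let $i^*$ be the optimal policy of an agent $(u,\beta,\gamma)$ with $\gamma>0$.*

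*(a) If $u(t)=t^\sigma$ with $\sigma\in(0,1)$, then an expected utility agent rationalises $i^*$, and that agent's discount factor satisfies $1/r<\beta$.*

*(b) Let $u$ be as in (a) and assume (F4). Given $\gamma_1>0$ and $\beta_1\in(0,1)$, some agent $(u_1,\beta_1,\gamma_1)$ rationalises $i^*$ if and only if $\beta_1>1/r$.*

*(c) Let $u$ be any utility function for which (E) holds and $tu'(t)$ is non-decreasing. Under (F4), an expected utility agent rationalises $i^*$, and $1/r\le\beta$.*

In all three cases $i^*$ is regular by Theorem 1(c). Let $s(x)=i^*(x)/x$ be the saving rate. Since $R_z(x)=\theta T_zx/i^*(x)$, we have
$$x\,K_mg(x)=\frac{\theta}{s(x)}\,E\big[D_m(i^*(x),\xi)\;T_\xi x\;g(T_\xi x)\big].\tag{16}$$

**Lemma 9.** *If (E) holds and $tu'(t)$ is non-decreasing, then $r\ge1/\beta$.*

*Proof.* Put $n(x)=xV'(x)$. Since $n\le V$, we have $n(0+)=0$, and $\bar n(x)=\max_{(0,x]}n$ is well defined. Fix $x$ and let the maximum be attained at $x_0\le x$. The identity
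$$1-s(x)=\frac{c^*(x)\,u'(c^*(x))}{n(x)}$$
shows that $s(x)\le s(x_0)$. By the Euler equation, (16) and Proposition 2,
$$s(x)\bar n(x)\le s(x_0)n(x_0)\le\beta\theta E\big[D_{V'}(i^*(x_0),\xi)\,\bar n(T_\xi x_0)\big]\le\beta\theta E\,\bar n(T_\xi x).$$
Thus $g(x)=\bar n(x)/x$ satisfies $g\le\beta Kg$. Moreover, $0<g\le V(1)W$. Lemma 5(a) gives $1/\beta\le\Lambda(g)\le\max\{1,r\}$. $\square$

**Lemma 10.** *If $u(t)=t^\sigma$, then $s$ is decreasing.*

*Proof.* Let $\mathcal D$ be the set of increasing $v\in\mathcal B$ that are concave functions of $x^\sigma$. For $v\in\mathcal D$ put $\phi(t)=\beta\widehat v(t^{1/\sigma})$. Since $(zy^\theta)^\sigma=z^\sigma(y^\sigma)^\theta$, the function $\phi$ is increasing and strictly concave.

Fix $x>0$. The maximiser $y$ of $(x-y)^\sigma+\phi(y^\sigma)$ is interior. The first-order condition says that
$$b=\big(y/(x-y)\big)^{1-\sigma}\tag{17}$$
is a supergradient of $\phi$ at $y^\sigma$. Hence, for every $x'$,
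$$Lv(x')\le\phi(y^\sigma)-by^\sigma+\max_{y'\in[0,x']}\big((x'-y')^\sigma+b\,y'^{\,\sigma}\big).$$
By (17), equality holds at $x'=x$. By homogeneity, the right-hand side is affine in $x'^{\,\sigma}$. Thus $Lv\in\mathcal D$.

It follows that $V=\lim L^nu$ is concave in $x^\sigma$. It is also increasing, so $V\in\mathcal D$. For $v=V$, (17) and the strict concavity of $\phi$ show that $i^*/c^*$ is decreasing. $\square$

*Proof of Theorem 3.* Part (c) follows from Lemma 9, Remark 1 and Theorem 1.

Let $u(t)=t^\sigma$. Lemma 9 gives $r>1$, so Lemma 7 provides $m\in\mathcal C$ with $Km=rm$ and $m(\varepsilon)=1$. By Lemma 10, (16) and induction, each $xK^n1(x)$ is non-decreasing in $x$. The same is then true of $xm(x)$, and therefore $m$ is positive. By Lemma 4, an expected utility agent with discount factor $1/r$ rationalises $i^*$. Since $s$ is decreasing, (16) also shows that $xm(x)$ is increasing.

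Now let any agent $(u_1,\beta_1,\gamma_1)$ with $\gamma_1>0$ rationalise $i^*$. Let $m_1$ be the derivative of this agent's value function, and form $K_{m_1}$ with the coefficient $\gamma_1$. By (16) and the strict form of Proposition 2,
$$K_{m_1}m<Km=rm.$$
Suppose that $r\le1/\beta_1$. Apply Lemma 2 with $\kappa\in(1,1/\beta_1)$, and put $g=m_1-\tau m$ with $\tau=\max_Jm_1/m$. Then $K_{m_1}g>g/\beta_1$ everywhere, and Lemma 2(c) gives $g\le0$. At a point where $g=0$ we obtain $0<K_{m_1}g\le0$, a contradiction.

Hence $\beta_1>1/r$. Applied to the original agent, this completes (a). It also proves necessity in (b). Sufficiency is Theorem 2(b). $\square$

## 6 Examples

The two examples below show that each inequality in (6) can fail for a risk sensitive optimal policy. Both satisfy (F1)–(F3), (U) and (E).

**Example 1.** *Over-accumulation: $r\le1$.* Let $Z=\{0,1\}$, $\nu\{0\}=1/32$, $u(t)=2\sqrt t$, $\beta=1/2$ and
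$$f(y,z)=8\sqrt y+10^6z\,\psi(y),\qquad\psi(y)=1-\big((1-y)^+\big)^2.$$
We show that $r\le1$ for all large $\gamma$.

Write $y=i^*(x)$ and $\pi(x)=D_{V'}(y,0)/32$. Since $z=0$ is the worse shock, $\pi(x)\ge1/32$. Dropping the term $z=1$ from the Euler equation gives
$$V'(x)>2\pi(x)\,y^{-1/2}\,V'(8\sqrt y).\tag{18}$$
For $y\in[1/256,1024]$, the bound $V'\ge u'$ yields
$$V(T_1x)-V(T_0x)\ge10^6\,\psi(1/256)\,u'(10^6+256).$$
The right-hand side does not depend on $\gamma$. Take $\gamma$ so large that $\pi(x)\ge1/2$ for all such $y$.

If $T_0x\le x$, then (18) gives $\sqrt y>2\pi(x)$. This implies first $y>1/256$ and then $y>1$. Define $x_0$ by $i^*(x_0)=1$. We have shown that $T_zx>x$ for all $x\in(0,x_0]$ and both $z$.

Next let $x=10^6$ and suppose that $y\le1024$. Then $T_0x<x$, so $y>1$ and $\pi(x)\ge1/2$. Now (18) gives $x-y<8y^{3/2}\le262144$, which is false. Hence $i^*(10^6)>1024$.

For $x\ge x_0$ we have $R_z(x)=4/\sqrt y\le4$ and $T_1x>10^6$. Therefore
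$$K^21(x_0)\le4\Big(\frac4{32}+\frac18\Big)=1.$$
Suppose that $r>1$ and take $m$ from Lemma 7. Since $x_0$ is a floor, $r^2m(x_0)\le m(x_0)K^21(x_0)$, so $m(x_0)=0$. Let $b=\sup\{x:m(x)>0\}\in(0,x_0]$. For $x<b$ close to $b$, both values $T_zx$ exceed $b$. Then $rm(x)=Km(x)=0$, a contradiction. Thus $r\le1$.

**Example 2.** *A poverty trap: $q=r>1$.* Let $f(y,z)=zy^{3/4}$, where $z\in\{7,27\}$ with equal probabilities. Let $\beta=1/6$ and $\gamma=1$. Put
$$p_1=\frac{\ln19}{20},\quad p_2=\frac{\ln(11/9)}{160},\quad y_1=1,\quad y_2=16,\quad I_1=[6,28],\quad I_2=[55,217].$$

We first use the bounded concave function $u_0$ with $u_0(0)=0$ and slopes $p_1$ on $[0,30]$, $p_2$ on $[30,300]$ and $0$ afterwards. For a bounded continuous utility, $L$ is a $\beta$-contraction in the supremum norm. Let $V_0$ be its fixed point for $u_0$.

Let $\ell_k\ge u_0$ be the affine extension of the piece with slope $p_k$, and let $v_k(x)=A_k+p_kx$. At $y_k$, the distribution proportional to $e^{-v_k(f(y_k,z))}\nu(dz)$ has mean $8$ for $k=1$ and mean $16$ for $k=2$. Hence $\beta\widehat v_k'(y_k)=p_k$. Thus $y_k$ is the unique maximiser of $\ell_k(x-y)+\beta\widehat v_k(y)$ over $y\ge0$. Choose $A_k$ so that the maximum equals $v_k(x)$. Then $A_k\ge0$ and $Lv_k\le v_k$, so $V_0\le v_k$.

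For $x\in I_k$ we have $u_0(x-y_k)=\ell_k(x-y_k)$, and both values $f(y_k,z)$ lie in $I_k$. Therefore
$$\sup_{I_k}(v_k-V_0)\le\beta\sup_{I_k}(v_k-V_0).$$
It follows that $V_0=v_k$ on $I_k$, and that $y_k$ is the unique optimal investment there.

Now obtain $u_n$ by rounding the two kinks of $u_0$ concavely within distance $1/n$ and adding $n^{-1}\sqrt t/(1+\sqrt t)$. Each $u_n$ satisfies (U) and (E), and $u_n\to u_0$ uniformly. The value functions converge uniformly as well. Since the limiting maximisers are unique, $i_n^*(28)\to1$ and $i_n^*(55)\to16$.

For large $n$, therefore, $28$ is a ceiling and $55$ is a floor. By Lemma 6(a), no expected utility agent rationalises $i_n^*$. At a ceiling $x$ we have $K^j1(x)\ge(K1(x))^j$, and $K1(28)$ is close to $51/4$. Hence $r>1$, and Theorem 1 gives $q=r$.

**Remark 2.** Our results concern quantities and make no claim about asset prices or welfare. They do not cover persistent shocks or utilities unbounded below, and the uniqueness in Theorem 1 is within the class (U). We also have no characterisation of those policies that violate (6) and are nevertheless optimal for a risk sensitive agent.

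## 7 Appendix

For $\gamma>0$, the first result is contained in Theorems 1 and 2 and Lemmas 4–7 of Bäuerle and Jaśkiewicz (2018), numbered as in the 2015 preprint. Their weight conditions hold with $w(x)=k+x$ and $k$ large, because $\bar f(y)-y$ is bounded above. For $\gamma=0$ the result is classical, see Kamihigashi (2007) and Stachurski (2009, Chapter 12).

**Proposition 1.** *Assume (F1), (F2) and (U). The operator $L$ maps $\mathcal B$ into itself and has a unique fixed point $V\in\mathcal B$, and $L^nv\to V$ pointwise for every $v\in\mathcal B$. The function $V$ is the value function, $V(0)=0$, and $V$ is continuously differentiable on $\mathbb R_{++}$. For $v=V$ the maximiser $i^*(x)$ in (2) is unique and defines an optimal stationary policy. The functions $i^*$ and $c^*$ are continuous and increasing, and (3) holds.*

The second result is Chebyshev's association inequality. It follows by taking the expectation of $(g(X)-g(X'))(h(X)-h(X'))\le0$, where $X'$ is an independent copy of $X$.

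**Proposition 2.** *Let $X$ be a real random variable, $g$ non-increasing and $h$ non-decreasing. If the three expectations are finite, then $E[g(X)h(X)]\le Eg(X)\,Eh(X)$. The inequality is strict if $g$ is decreasing, $h$ is increasing and $X$ is not a.s. constant.*
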